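# The Price of Products in Kernel Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel filtering calls for a kernel whose Hilbert space is closed under multiplication. This paper determines how small the basis of a filter can be when the kernel is optimized under that constraint. On a compact state space of covering dimension $d$, accuracy $\epsilon$ requires (1) order $\log^d(1/\epsilon)$ basis elements to filter every regular model uniformly in time, and (2) order $\epsilon^{-d/2}$ elements to represent every probability measure as a mixture. No admissible kernel does better, and some admissible kernel attains both orders up to an arbitrarily slowly growing factor. The main result is that this factor can be removed if, and only if, the state space has a compatible metric of finite $d$-dimensional Hausdorff measure.

## 1 Introduction

A kernel filter stores the conditional law $\mu_t=q(dx_t|y_{1:t})$ as a mixture of basis measures, chosen before the data arrive. Its error is measured in a reproducing kernel Hilbert space $H$, and its cost is driven by the size of the basis.

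Connault (2018) calls a kernel *suitable* if it metrizes weak convergence, if $H$ contains the constants, and if $H$ *has products*, meaning that multiplication is bounded on $H\times H$. That paper shows that constants can be added at no cost, and leaves the same question open for products. It also observes that the Gauss kernel, which needs very small bases, has no products.

This paper asks: *among all suitable kernels on a given state space, how small can the basis be?* Without products there is no obstruction, since the dimension needed for accuracy $\epsilon$ can grow as slowly as one likes. With products the answer depends on the topology of the state space. Theorem 1 shows that the optimal exponent is the covering dimension, whatever the ambient or fractal dimension may be. Theorem 2, the main result, identifies the state spaces on which the optimal order is attained exactly. For instance, some suitable kernel gives exponential convergence for all its regular models if, and only if, the state space can be metrized to have finite length.

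The results concern bases fixed in advance, so they do not restrict particle filters. The optimal kernels are shown to exist, and no claim is made that they are cheap to compute.

The closest earlier results fix the function class and then estimate its widths. For smooth radial kernels on $\mathbb R^D$, Belkin (2018) obtains ranks of order $\log^D(1/\epsilon)$. For bounded holomorphic functions this is a problem of Kolmogorov: see Bandtlow and Nivoche (2022) and Finski (2026), and Eroshkin (2007) for thin sets. Takhanov (2026) compares the widths of a given kernel with metric dimensions. Here the kernel is the unknown, and the state space has no coordinates or smooth structure. Spaces with products are studied by Giannakis and Montgomery (2024). Our kernels compose a power series kernel from the class of Giannakis et al. (2026) with an embedding in $\ell_2$, as in Christmann and Steinwart (2010); the work lies in choosing the embedding. Its construction draws on the polyhedral expansions of Freudenthal (1937) and the deformations of Federer and Fleming (1960). The link between dimension and Hausdorff measure is Szpilrajn's (see Hurewicz and Wallman (1941)), and spaces of finite length are studied by Eilenberg and Harrold (1943) and Fremlin (1992). The passage from widths to filters combines positive kernel quadrature (Hayakawa et al. (2022)) with contraction in Hilbert's projective metric (Atar and Zeitouni (1997), Le Gland and Oudjane (2004)).

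## 2 Basis Sizes

This section defines three basis sizes and describes the filter used for the upper bounds. Formal results are in section 3.

The state space $E$ is infinite, compact and metrizable. Kernels are real and continuous. A measure $\mu$ is identified with the element of $H$ that represents $f\mapsto\mu(f)$, so that $\delta_x=k(x,\cdot)$.

**Definition 1: Linear and mixture bases**

*(i) $n_{\rm lin}(\epsilon)$ is the least dimension of a subspace $V\subset H$ such that every $\delta_x$ is within $\epsilon$ of $V$.*

*(ii) $n_{\rm mix}(\epsilon)$ is the least number of probability measures on $E$ such that every $\delta_x$ is within $\epsilon$ of a mixture of them.*

By convexity, both approximations extend from Dirac measures to all of $\mathcal P(E)$. The first is the kind of approximation required by assumption (A3) of Connault (2018). The second is what simplex weights require when observations can be arbitrarily sharp.

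**Definition 2: Regular models**

*A hidden Markov model is regular for $k$ if it has an initial law $\omega\in\mathcal P(E)$, a transition $a(x,x')\omega(dx')$ and a measurement kernel $b(x,y)\lambda(dy)$, with $b>0$, such that*
$$\inf a>0,\qquad \sup_{x}\big(\|a(x,\cdot)\|_H+\|a(\cdot,x)\|_H\big)<\infty,\qquad \sup_y\frac{\|b(\cdot,y)\|_H}{\inf_x b(x,y)}<\infty .$$
*For such a model, $n_{\rm fil}(\epsilon)$ is the least number of probability measures such that $\mu_t$ is within $\epsilon$ of a mixture of them, for all $t$ and all $y_{1:t}$.*

Regular models satisfy (A6) and (A7') of Connault (2018). Note that the class of regular models depends on the kernel.

The definition of $n_{\rm fil}$ allows the weights to be computed in any way, so lower bounds on it apply to every algorithm with a fixed basis. The upper bounds are attained by the following discretization filter (compare Farmer (2017)), which evaluates $a$ and $b$. Let $V$ attain $n=n_{\rm lin}(\epsilon)$, and let $P$ be the orthogonal projection on $V$. By Carathéodory's theorem there is a probability measure $\hat\omega=\sum_{i=0}^n v_i\delta_{x_i}$ with $P\hat\omega=P\omega$. This is the pre-data stage.

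```
inputs: points x[0:n], weights v[0:n], data y[1:T]
output: the measures sum_j w[j,t] * delta(x[j])

p = ones(n+1)
for t = 1:T
  w[j,t] = v[j] * p[j] * b(x[j],y[t])     for all j
  w[:,t] = w[:,t] / sum(w[:,t])
  p[j]   = sum_i w[i,t] * a(x[i],x[j])    for all j
end
```

Algorithm 1: quadrature filter. Post-data stage.

## 3 Theory: optimal basis sizes

Section 3.1 gives properties of every suitable kernel, section 3.2 constructs efficient kernels, and section 3.3 combines the two. The lemmas are proved in section 5.

Write $\kappa=\max_x k(x,x)$, $\|M\|$ for the norm of multiplication, $|S|$ for Lebesgue measure, $\mathcal H^d$ for unnormalized Hausdorff measure, and $\dim E$ for covering dimension. A metric is *compatible* if it induces the topology of $E$. Constants $c,C>0$ may change from line to line and never depend on $\epsilon$ or on time. By the Stone–Weierstrass theorem, the space of a suitable kernel is dense in $C(E)$.

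We use three classical facts, for integers $d\ge1$.

* **(F1)** $\dim E<d$ if, and only if, $\mathcal H^d(E)=0$ for some compatible metric (Hurewicz and Wallman (1941), chapter VII).
* **(F2)** If $\dim E\ge d$, there is a continuous $f:E\to\mathbb R^d$ with a stable value, that is, a value taken by every continuous map uniformly close enough to $f$ (ibid., chapter VI).
* **(F3)** If $\mathcal H^d(E)<\infty$ and $f:E\to\mathbb R^d$ is Lipschitz, then $f^{-1}(t)$ is finite for almost every $t$ (Federer (1969), 2.10.11).

### 3.1 Consequences of products

Products cannot be dropped if Bayes steps are to be Lipschitz.

**Lemma 1: Bayes steps force products**
*Let $H$ contain the constants. If $\mu\mapsto b\mu/\mu(b)$ is Lipschitz on $(\mathcal P(E),\|\cdot\|_H)$ for every strictly positive $b\in H$, then $H$ has products.*

In the next three lemmas $k$ is suitable.

**Lemma 2: Filtering and linear approximation**

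*(i) For a regular model, the output $\hat\mu_t$ of Algorithm 1 satisfies $\|\hat\mu_t-\mu_t\|_H\le C\epsilon$ for all $t$ and $y_{1:t}$. In particular $n_{\rm fil}(C\epsilon)\le n_{\rm lin}(\epsilon)+1$.*

*(ii) There is a regular model for which $n_{\rm fil}(\epsilon)\ge\min\{n_{\rm lin}(\epsilon^{1/4}),\,c\,\epsilon^{-1/24}\}$ for all $\epsilon>0$.*

**Lemma 3: Mixtures bound Hausdorff measure**
*There is a compatible metric such that, for each $d\ge1$,*
$$\mathcal H^d(E)\le C^d\liminf_{\epsilon\to0}\epsilon^{d/2}\,n_{\rm mix}(\epsilon).$$

**Lemma 4: Fibers bound linear bases**
*Let $d\ge1$, $f\in H^d$ and $s>0$. There is $c>0$ such that, for every integer $N\ge1$,*
$$|\{t\in\mathbb R^d:\#f^{-1}(t)\ge N\}|\ge s\quad\Longrightarrow\quad\liminf_{\epsilon\to0}\frac{n_{\rm lin}(\epsilon)}{\log^d(1/\epsilon)}\ge cN .$$

It is essential for Theorem 2 that $c$ does not depend on $N$.

### 3.2 Kernels from thin embeddings

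Let $\mathcal A$ be a dense linear subspace of $C(E)$ containing the constants. Consider two assumptions:

* **(T0)** For every $f\in\mathcal A^{d+1}$, $|f(E)|=0$.
* **(T1)** $d\ge1$, and for every $f\in\mathcal A^d$, $f^{-1}(t)$ is finite for almost every $t$.

By Fubini's theorem (T1) implies (T0). Let $\mathbb B$ be the closed ball of radius $1/8$ in $\ell_2$. A *$\theta$-plate* is a simplex in $\mathbb B$, of dimension at most $d$, that lies within distance $\theta$ of an affine subspace of dimension $d-1$. The next lemma is the central construction.

**Lemma 5: Thin embeddings**
*Assume (T0). There are integers $N_j\ge1$, $j\ge1$, with the following property. Given any numbers $\bar\theta_j>0$, there are numbers $0<\theta_j\le\bar\theta_j$, with $\theta_1\le1/16$ and $\theta_{j+1}\le\theta_j/2$, and a topological embedding $\Phi:E\to\mathbb B$ such that:*

*(i) $\Phi(E)$ is within Hausdorff distance $2\theta_{j+1}$ of a polyhedron $X_j\subset\mathbb B$, triangulated by at most $N_j$ simplices of dimension at most $d$.*

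*(ii) Under (T1), there are also families $\mathcal Q_i$ of at most $N_i$ $\theta_i$-plates such that $\mathcal Q_1\cup\dots\cup\mathcal Q_j$ covers $X_j$ for every $j$.*

The order of the quantifiers matters: the number of plates is fixed first, and their thickness is chosen afterwards. A $\theta$-plate will cost about $\log^d(1/\epsilon)/\log(1/\theta)$ basis elements, so the total cost can be made to converge.

**Lemma 6: Efficient kernels**
*Assume (T0), and let $\varphi(\epsilon)\to\infty$ as $\epsilon\to0$. For an appropriate choice of $\Phi$, the kernel*
$$k(x,x')=\sum_{n\ge0}\frac{\langle\Phi(x),\Phi(x')\rangle^n}{(n+1)^2}\tag{1}$$
*is suitable and satisfies, for every fixed $c>0$,*
$$n_{\rm lin}(c\epsilon)=O\big(\varphi(\epsilon)\log^d(1/\epsilon)\big),\qquad n_{\rm mix}(\epsilon)=O\big(\varphi(\epsilon)\,\epsilon^{-d/2}\big).$$
*Under (T1) the same holds with $\varphi=1$.*

### 3.3 The best suitable kernel

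**Theorem 1: The optimal exponent is the covering dimension**

*(i) Let $\dim E\ge d$. For every suitable kernel there are $c>0$ and a regular model such that, for all small $\epsilon$,*
$$n_{\rm lin}(\epsilon)\ge c\log^d(1/\epsilon),\qquad n_{\rm fil}(\epsilon)\ge c\log^d(1/\epsilon),\qquad n_{\rm mix}(\epsilon)\ge c\,\epsilon^{-d/2}.$$

*(ii) Let $\dim E\le d$ and $\varphi(\epsilon)\to\infty$ as $\epsilon\to0$. There is a suitable kernel such that, for every regular model, the three ratios*
$$\frac{n_{\rm lin}(\epsilon)}{\log^d(1/\epsilon)},\qquad\frac{n_{\rm fil}(\epsilon)}{\log^d(1/\epsilon)},\qquad\frac{n_{\rm mix}(\epsilon)}{\epsilon^{-d/2}}\tag{2}$$
*are $O(\varphi(\epsilon))$.*

*Proof.* Part (i) is trivial for $d=0$. For $d\ge1$, approximate the map of (F2) by $f\in H^d$. All small translates of $f$ take the stable value, so $f(E)$ contains a ball. Lemma 4 with $N=1$ gives the first bound, and Lemma 2(ii) then gives the second. The third follows from Lemma 3, because $\mathcal H^d(E)>0$ by (F1).

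For (ii), (F1) provides a compatible metric with $\mathcal H^{d+1}(E)=0$. Its Lipschitz functions satisfy (T0). Apply Lemma 6 and Lemma 2(i). □

**Theorem 2: When the optimal order is attained**
*Let $d\ge1$ be an integer.*

*(i) If $\mathcal H^d(E)<\infty$ for some compatible metric, there is a suitable kernel such that, for every regular model, the three ratios (2) stay bounded as $\epsilon\to0$.*

*(ii) Otherwise, for every suitable kernel, there is a regular model such that all three ratios tend to infinity.*

*Proof.* In case (i) the Lipschitz functions satisfy (T1), by (F3). Apply Lemma 6 and Lemma 2(i).

In case (ii), Lemma 3 shows that the third ratio tends to infinity for every suitable kernel. Suppose that the first ratio has a finite lower limit for some suitable kernel. If some $f\in H^d$ had infinite fibers over a set of measure $s>0$, Lemma 4 would apply with every $N$, which is impossible. So $\mathcal A=H$ satisfies (T1). Lemma 6 then produces another suitable kernel whose third ratio is bounded, a contradiction. Hence the first ratio tends to infinity. So does the second, for the model of Lemma 2(ii). □

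Three remarks help to interpret these results.

First, the lower bounds are due to products. Take a sequence $f_j$ dense in the unit ball of $C(E)$, and let $k=1+\sum_j\theta_j^2f_j\otimes f_j$ with $\theta_{j+1}\le\theta_j/2$. This kernel metrizes weak convergence, has constants, and satisfies $n_{\rm lin}(2\theta_{j+1})\le j+1$. Its linear basis size can therefore grow arbitrarily slowly. By Theorem 1, this remains possible with products exactly when $\dim E=0$.

Second, Theorem 1 explains the failure of the Gauss kernel. On $[0,1]$ its Taylor expansion gives $n_{\rm lin}(\epsilon)=o(\log(1/\epsilon))$. No kernel on $[0,1]$ that metrizes weak convergence and converges this fast can have products: adding the constants, by Lemma 13 of Connault (2018), would contradict Theorem 1(i).

Third, the lower bounds use only bounded bilinear multiplication, while the kernels (1) have *strong* products, meaning that multiplication is bounded on $H\otimes H$. The two requirements thus lead to the same optimal rates.

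## 4 Examples

*Regimes and continuous states.* Let $E=Z\times[0,1]^d$, where $Z$ is compact and zero-dimensional, so that $\dim E=d$. If $Z$ is finite, Theorem 2(i) applies. If $Z$ is infinite, even a convergent sequence with its limit, Theorem 2(ii) applies. To see this, fix a compatible metric and approximate the projection on $[0,1]^d$ within $1/4$ by a Lipschitz map. By Brouwer's theorem the image of every slice contains $[1/4,3/4]^d$. The slices therefore have $\mathcal H^d$ bounded below, and $\mathcal H^d(E)=\infty$.

*Fractal states.* The Menger sponge has Hausdorff dimension about $2.73$ and covering dimension $1$. For some suitable kernel, Algorithm 1 filters every regular model with $O(\log(1/\epsilon)\log\log(1/\epsilon))$ points, and the second factor can be replaced by any function tending to infinity. It cannot be removed, because the sponge contains the product of a Cantor set and an interval.

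*Distributions as states.* In heterogeneous agent models the state is itself a distribution. The space $E=\mathcal P([0,1])$ contains simplices of every dimension, so Theorem 1(i) holds for all $d$. For every suitable kernel, $n_{\rm mix}$ grows faster than any power of $1/\epsilon$, and $n_{\rm lin}$ faster than any power of $\log(1/\epsilon)$.

## 5 Proofs

### 5.1 Proofs for section 3.1

*Proof of Lemma 1.* The map $\mu\mapsto b\mu$ is the product of two bounded Lipschitz maps, $\mu(b)$ and $b\mu/\mu(b)$, so it is Lipschitz. Hence $\|b\nu\|_H\le C\|\nu\|_H$ for finitely supported signed measures $\nu$ of mass zero. Since $|\nu(1)|\le\|1\|_H\|\nu\|_H$, subtracting $\nu(1)\delta_{x_0}$ removes the restriction on the mass. So $\nu\mapsto b\nu$ extends to a bounded operator on $H$, and its adjoint is multiplication by $b$. Every $f\in H$ differs by a constant from such a $b$. Multiplication is thus separately bounded, hence jointly bounded. □

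*Proof of Lemma 2(i).* Every probability measure is within $\epsilon$ of $V$, and $P\hat\omega=P\omega$, so $\|\omega-\hat\omega\|_H\le2\epsilon$. Rescale $b_t=b(\cdot,y_t)$ to have infimum $1$. Put
$$p_1=\hat p_1=1,\qquad p_{t+1}(x')=\mu_t(a(\cdot,x')),\qquad\hat p_{t+1}(x')=\hat\mu_t(a(\cdot,x')).$$
Then $\mu_t\propto p_tb_t\omega$ and $\hat\mu_t\propto\hat p_tb_t\hat\omega$. Define also the probability measure $\tilde\mu_t\propto\hat p_tb_t\omega$.

For $t\ge2$, $\hat p_t$ is a mixture of the functions $a(x_i,\cdot)$. So $\hat p_tb_t$ is bounded in $H$ and bounded away from zero, uniformly in $t$ and the data. Products give $|(\omega-\hat\omega)(\hat p_tb_tf)|\le C\epsilon\|f\|_H$ for $f\in H$. Using this for the numerator and, with $f=1$, for the normalizing constant,
$$\|\tilde\mu_t-\hat\mu_t\|_H\le C\epsilon.\tag{3}$$

Let $\mathfrak h(p,p')=\log\sup(p/p')+\log\sup(p'/p)$ be the projective metric. Birkhoff (1957) proved that an integral operator whose kernel lies between two positive constants contracts $\mathfrak h$ by a factor $\rho<1$ depending only on their ratio. Multiplication by $b_t$ preserves $\mathfrak h$. Thus $\tilde p_{t+1}(x')=\tilde\mu_t(a(\cdot,x'))$ satisfies $\mathfrak h(p_{t+1},\tilde p_{t+1})\le\rho\,\mathfrak h(p_t,\hat p_t)$.

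By (3), $\|\tilde p_{t+1}-\hat p_{t+1}\|_\infty\le C\epsilon$, and both functions are at least $\inf a$. Therefore
$$\mathfrak h(p_{t+1},\hat p_{t+1})\le\rho\,\mathfrak h(p_t,\hat p_t)+C\epsilon,$$
and $\mathfrak h(p_t,\hat p_t)\le C\epsilon/(1-\rho)$ for all $t$. Finally $\|\mu_t-\tilde\mu_t\|_H\le\sqrt\kappa\,\|\mu_t-\tilde\mu_t\|_{TV}\le2\sqrt\kappa\,\mathfrak h(p_t,\hat p_t)$. Add (3). □

*Proof of Lemma 2(ii).* Let $w_n=\inf_{\dim V\le n}\sup_x\operatorname{dist}(\delta_x,V)$. We first find a measure whose covariance operator has large eigenvalues; Takhanov (2026) uses a related determinant argument.

Choose $x_0,\dots,x_n$ to maximize the determinant of their Gram matrix $G$. Among Dirac measures, each $\delta_{x_i}$ is farthest from the span of the other $n$. So $(G^{-1})_{ii}\le w_n^{-2}$, and the least eigenvalue of $G$ is at least $w_n^2/(n+1)$. Let $\omega_n$ be uniform on these points, and let $\omega=6\pi^{-2}\sum_{n\ge0}(n+1)^{-2}\omega_n$. The eigenvalues of $D=\int\delta_z\otimes\delta_z\,\omega(dz)$, in decreasing order, satisfy
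$$\lambda_{n+1}\ge c\,w_n^2/(n+1)^4.$$

Take $a=1$ and observations $y=(z,s)\in E\times\{\pm1\}$. The dominating measure is the product of $\omega$ and the uniform law, and $b(x,y)=1+s\,k(x,z)/(2\kappa)$. This model is regular. Its unnormalized filter is $\omega+sD\delta_z/(2\kappa)$, which has mass at most $3/2$.

Let $n=n_{\rm fil}(\epsilon)$, and let $P$ project on the span of an optimal basis. Subtracting the cases $s=\pm1$ gives $\|(I-P)D\delta_z\|_H\le3\kappa\epsilon$. Hence
$$\lambda_{n+1}^3\le\operatorname{tr}\big((I-P)D^3(I-P)\big)=\int\|(I-P)D\delta_z\|_H^2\,\omega(dz)\le9\kappa^2\epsilon^2.$$
So $w_n\le C(n+1)^2\epsilon^{1/3}$. Either the right side is less than $\epsilon^{1/4}$, in which case $n\ge n_{\rm lin}(\epsilon^{1/4})$, or $n\ge c\,\epsilon^{-1/24}$. □

For the next two proofs, fix a sequence $h_j$ dense in the unit ball of $H$. It separates the points of $E$.

*Proof of Lemma 3.* As in Korovkin's theorem, we test against squared distances. The formula $\varrho(x,z)^2=\sum_j2^{-j}(h_j(z)-h_j(x))^2$ defines a compatible metric. Constants and products give $\|\varrho(x,\cdot)^2\|_H\le C$ for all $x$.

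Let $\nu_1,\dots,\nu_n$ attain $n_{\rm mix}(\epsilon)$. For each $x$, some mixture gives $\varrho(x,\cdot)^2$ an integral of at most $C\epsilon$, and therefore so does some $\nu_i$. If $x$ and $x'$ share the same index $i$, integrating the triangle inequality against $\nu_i$ gives $\varrho(x,x')\le2\sqrt{C\epsilon}$. So $E$ is covered by $n$ sets of diameter at most $2\sqrt{C\epsilon}$. □

*Proof of Lemma 4.* After rescaling we may assume $f(E)\subset Q=[-1,1]^d$. Let $g=\sum_j2^{-j}\xi_jh_j$, where the $\xi_j$ are independent and uniform on $[0,1]$. Almost surely $g$ separates any given pair of points. By Fubini's theorem we can fix $g\in H$ that takes at least $N$ values on almost every fiber with at least $N$ points. Hence there are $\eta>0$ and a compact $S\subset Q$, with $|S|\ge s/2$, such that on each fiber over $S$ the function $g$ takes $N$ values at mutual distance at least $\eta$.

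For polynomials $p_0,\dots,p_{N-1}$ of total degree at most $m$, put
$$u=\sum_{i<N}p_i(f)\,g^i\in H.$$
Lagrange interpolation on each fiber gives $\sup_S|p_i|\le C_N\|u\|_\infty$, where $C_N$ does not depend on $m$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_Q|p|\le(4d|Q|/|S|)^m\sup_S|p|\qquad\text{when }\deg p\le m.$$
By expansion in Chebyshev polynomials, the absolute values of the coefficients of $p$ sum to at most $C_d^m\sup_Q|p|$. Products give $\|f^\alpha g^i\|_H\le(\|M\|\max_l\|f_l\|_H)^{|\alpha|}\|g^i\|_H$. Together, after enlarging $C_N$,
$$\|u\|_H\le C_NB^m\|u\|_\infty,\tag{4}$$
where $B>1$ depends only on $H$, $f$ and $s$. The same estimates show that $u=0$ forces all $p_i=0$. So the functions $u$ form a space of dimension $N\binom{m+d}{d}\ge Nm^d/d!$.

Let $V$ attain $n_{\rm lin}(\epsilon)$. If $u\perp V$, then $\|u\|_\infty\le\epsilon\|u\|_H$. By (4) this forces $u=0$ when $\epsilon\,C_NB^m<1$, and then $\dim V\ge Nm^d/d!$. Taking the largest such $m$ proves the lemma with $c=1/(d!\log^dB)$. □

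### 5.2 Proof of Lemma 5

We need some terminology and two preparatory lemmas. Fix a compatible metric on $E$. Complexes are finite geometric simplicial complexes, $|K|$ is the underlying set of $K$, and $o_\sigma$ is the barycenter of a simplex $\sigma$. A subcomplex is *full* if it contains every simplex whose vertices it contains. The elementary facts about triangulations used below are in Rourke and Sanderson (1972), chapters 2 and 3.

A continuous map $F:E\to\mathbb R^m$ is *tame* if there is a finite subset of $\mathcal A^m$ such that, at each point, $F$ agrees with one of its members. Tameness is preserved by forming tuples, by continuous gluing of finitely many maps, and by composing with continuous piecewise affine maps. Tame maps inherit (T0) and (T1). In particular a tame map into $\mathbb R^m$, $m>d$, has null image.

A *chart* $(K,F)$ is a complex $K$ of dimension at most $d$ together with a tame map $F:E\to|K|$. Write $K(x)$ for the smallest simplex containing $F(x)$. A $d$-simplex is *simple* if its interior points with exactly one preimage form a set of positive measure.

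Let $\sigma$ be a maximal simplex of positive dimension in any complex, and let $\sigma'$ be a positively homothetic copy of $\sigma$ in its interior. *Blowing up $\sigma'$* means applying the following piecewise affine map. It is the identity outside the interior of $\sigma$, and the homothety onto $\sigma$ on $\sigma'$. The prisms between corresponding faces of $\sigma'$ and $\sigma$ are triangulated without new vertices, and the map is extended affinely over them. It sends $\sigma\setminus\operatorname{int}\sigma'$ into $\partial\sigma$, and every simplex of the complex into itself. If a map from $E$ misses an interior point of $\sigma$, blowing up a small $\sigma'$ around that point pushes the map off the whole interior.

**Lemma 7: Refinement**
*Assume (T0). Given a chart $(K,F)$ and $\delta>0$, there are a chart $(K^+,F^+)$ and a map $\pi:|K^+|\to|K|$ such that:*

*(a) $\pi$ maps each simplex affinely into a simplex of the barycentric subdivision of $K$, and $\pi K^+(x)\subset K(x)$ for all $x$.*

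*(b) $K^+(x)$ and $K^+(x')$ are disjoint whenever $x$ and $x'$ are at distance at least $\delta$.*

*Under (T1) one can also find pairwise disjoint subcomplexes of $K^+$, called sheets, whose union is full and such that:*

*(c) $\pi$ maps each sheet affinely and bijectively onto a $d$-simplex of $K$. It maps each simplex not contained in a sheet into a simplex of $K$ of dimension at most $d-1$.*

*(d) There is exactly one sheet over each simple $d$-simplex of $K$, and every $d$-simplex of every sheet is simple.*

*Proof.* Assume first (T1).

*Step 1: splitting the fibers.* Let $\sigma$ be a $d$-simplex of $K$. Almost every interior point $t$ has a finite fiber. For such a $t$ there are disjoint open sets $U_1,\dots,U_m$, of diameter less than $\delta$ and taken from a fixed countable base, such that $F^{-1}(t)$ consists of exactly one point in each $U_i$. There are countably many such families. So one of them serves a set $S$ of points $t$ of positive measure, and if $\sigma$ is simple we can take $m=1$. The set $S$ is Borel, because $\{t:\#(F^{-1}(t)\cap U)\ge r\}$ is $\sigma$-compact for open $U$.

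Pick a density point of $S$ that belongs to $S$. Let $\sigma'$ be a homothetic copy of $\sigma$ with this point as barycenter, so small that $\sigma'\subset\operatorname{int}\sigma$ and $F^{-1}(\sigma')\subset\bigcup_iU_i$. Call the sets $F^{-1}(\sigma')\cap U_i$ the *pieces over $\sigma$*. Do this for every $\sigma$, and let $\beta$ blow up all the $\sigma'$. The pieces are compact, pairwise disjoint and of diameter less than $\delta$. If $\beta F(x)\in\operatorname{int}\sigma$, then $x$ lies in a piece over $\sigma$.

*Step 2: new coordinates.* Let $x\ne x'$ be points that do not lie in a common piece. There is a continuous function equal to $1$ at $x$ and on its piece, if any, and equal to $0$ at $x'$ and on all other pieces. Approximate it within $1/3$ by an element of $\mathcal A$, and compose with $r\mapsto\min\{1,\max\{0,3r-1\}\}$. The result is tame, is constant on every piece, and separates $x$ from $x'$.

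By compactness, finitely many such functions give a tame map $g:E\to[0,1]^q$ and a number $\gamma>0$ such that $|g(x)-g(x')|\ge\gamma$ for all pairs at distance at least $\delta$. By adding finitely many more, we arrange that the values $c_W$ of $g$ on the pieces $W$ are distinct.

*Step 3: the complex.* Let $R=|K^{(d-1)}|\times[0,1]^q$, where $K^{(d-1)}$ is the $(d-1)$-skeleton. For each piece $W$ over $\sigma$, define the sheet $\sigma\times\{c_W\}$. It meets $R$ exactly in its boundary. The tame map $G=(\beta F,g)$ takes values in the union of $R$ and the sheets.

Triangulate $R$ so that the following sets are subcomplexes: the boundaries of the sheets, and the sets $\tau\times[0,1]^q$ for $\tau$ in the barycentric subdivision of $K^{(d-1)}$. Subdivide barycentrically, at least once, until the mesh is less than $\gamma/2$. The union of the sheet boundaries is then full in $R$. Triangulate each sheet as the cone over its boundary with apex $(o_\sigma,c_W)$. The union of the sheets is full in the resulting complex.

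Let $K^+$ be the $d$-skeleton of this complex and $\pi$ the first projection. By (T0), a tame map misses an interior point of every simplex of dimension greater than $d$. Push $G$ off the interiors of these simplices, in order of decreasing dimension, and call the result $F^+$. Only points of $R$ move, and they stay in $R$.

*Step 4: verification.* Property (c) and the first part of (a) hold by construction. Let $\tau_x$ be the smallest simplex containing $G(x)$, so that $K^+(x)\subset\tau_x$. The map $\pi$ sends $\tau_x$ affinely into a simplex of $K$, and sends its relative interior point $G(x)$ to $\beta F(x)\in K(x)$. Therefore $\pi\tau_x\subset K(x)$, which completes (a).

The second coordinate varies by less than $\gamma/2$ on each simplex. If $\tau_x$ meets $\tau_{x'}$, then $|g(x)-g(x')|<\gamma$. This gives (b).

A simple $\sigma$ has one piece, hence one sheet. For any sheet $\sigma\times\{c_W\}$ and any $t\in\beta(S\cap\operatorname{int}\sigma')$, the fiber of $F^+$ over $(t,c_W)$ is $W\cap F^{-1}(\beta^{-1}t)$, a single point. The set of these $t$ has density one at $o_\sigma$. Every $d$-simplex of the sheet has $(o_\sigma,c_W)$ as a vertex, so it contains a set of such points $(t,c_W)$ of positive measure. This gives (d).

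Under (T0) alone, skip Step 1 and use no pieces or sheets. Take $\beta$ to be the identity, and replace $K^{(d-1)}$ by $K$ in Step 3. □

A mixture basis must consist of measures on $E$, so the polyhedra must have no parts far from $\Phi(E)$. The next lemma removes such parts.

**Lemma 8: Pruning**
*Given a chart $(K,F)$, there is a chart $(K',F')$ such that $K'$ is a subcomplex of $K$, $K'(x)\subset K(x)$ for all $x$, and:*

*(a) every $d$-simplex of $K'$ that is simple for $F$ is simple for $F'$;*

*(b) every continuous map $G:E\to|K'|$ with $G(x)\in K'(x)$ for all $x$ is onto.*

*Proof.* Suppose that a continuous map $G$ with $G(x)\in K(x)$ is not onto. It misses an interior point of some maximal simplex $\sigma$. If $\sigma$ is a vertex, then $F$ misses it too and we delete it. Otherwise, push $G$ off the interior of $\sigma$.

When $F(x)\in\partial\sigma$, the segment $[F(x),G(x)]$ lies in $K(x)\subset\partial\sigma$. So the compact set $Z$ of points $x\in F^{-1}(\sigma)$ whose segment contains $o_\sigma$ lies in the open set $O=F^{-1}(\operatorname{int}\sigma)$. Choose a continuous $\chi:E\to[0,1]$ equal to $1$ on $Z$ and to $0$ outside $O$, and put $u=\chi\,(G-F)$. Then $F+u$ maps $F^{-1}(\sigma)$ into $\sigma\setminus\{o_\sigma\}$.

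Approximate $u$ uniformly by a tame map $\tilde u$, parallel to $\sigma$, that vanishes outside $O$. To do so, approximate each coordinate of $u$ within $\eta$ by an element of $\mathcal A$, and compose with $r\mapsto\operatorname{sign}(r)\max\{|r|-\eta,0\}$. On $O$, replace $F$ by the nearest point of $\sigma$ to $F+\tilde u$. Nearest point projection on a simplex is piecewise affine and 1-Lipschitz. So the new map is tame, and it misses $o_\sigma$ when $\eta$ is small. Push it off the interior of $\sigma$ and delete $\sigma$.

This changes $F$ only on $O$, where the new values lie in $\partial\sigma$. The simplices $K(x)$ can only shrink, and the fibers over the interiors of the remaining $d$-simplices are unchanged. After finitely many deletions (b) holds. □

*Proof of Lemma 5.* Let $K_0$ be a point. Given $(K_{j-1},F_{j-1})$, apply Lemma 7 with $\delta=1/j$ to obtain a complex $\tilde K_j$ and a map $\pi_j$. Then apply Lemma 8 to obtain a chart $(K_j,F_j)$ with $K_j\subset\tilde K_j$. Let $N_j$ be the number of simplices of $K_j$, multiplied by one plus the number of sheets of $\tilde K_{j+1}$. None of this involves the $\theta_j$.

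*Embedding the complexes.* We define injective maps $\iota_j:|K_j|\to\mathbb B$, affine on simplices and using finitely many coordinates, starting from $\iota_0=0$. Given $\iota_j$, choose $\theta_{j+1}$ to satisfy the inequalities in the statement. Require also that $4\theta_{j+1}$ be less than the distance between the $\iota_j$-images of any two disjoint simplices of $K_j$. On $|\tilde K_{j+1}|$ put
$$\iota_{j+1}=\iota_j\pi_{j+1}+\theta_{j+1}\zeta,$$
where $\zeta$ is affine on simplices and defined as follows.

* At a vertex outside the sheets, $\zeta$ is a basis vector of $\ell_2$ not used before.
* On a sheet over $\sigma$, $\zeta=\iota_j(o_\sigma)-\iota_j\pi_{j+1}+e/2$. Here $e=0$ for the first sheet over $\sigma$, and $e$ is a basis vector not used before for each further sheet.

Then $\|\zeta\|\le1$, so $\|\iota_{j+1}\|\le\sum_i\theta_i\le1/8$. A sheet over $\sigma$ is mapped onto a slightly shrunken copy of $\iota_j(\sigma)$, translated by $\theta_{j+1}e/2$.

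Shrinking separates the sheets over different simplices, and translation separates those over the same simplex. So $\iota_{j+1}$ is injective on the union of the sheets. For a general point, the new coordinates reveal its barycentric weights at the vertices outside the sheets. By fullness the remaining weights, if not all zero, define after normalization a point of a sheet. The image of that point is then determined, and so is the point. Hence $\iota_{j+1}$ is injective.

*The limit.* Let $m_j$ be the largest diameter of the $\iota_j$-image of a simplex of $K_j$. By Lemma 7(a), $m_{j+1}\le\frac d{d+1}m_j+2\theta_{j+1}$, so $m_j\to0$. Put $\Phi_j=\iota_jF_j$ and $X_j=\iota_j|K_j|$. For $l>j$, the map $G_{jl}=\pi_{j+1}\cdots\pi_lF_l$ satisfies
$$G_{jl}(x)\in K_j(x),\qquad\|\Phi_l(x)-\iota_jG_{jl}(x)\|\le2\theta_{j+1}.\tag{5}$$
Thus $\|\Phi_l-\Phi_j\|_\infty\le m_j+2\theta_{j+1}$, and $\Phi_j$ converges uniformly to a continuous map $\Phi$.

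By (5), $\Phi(x)$ is within $2\theta_{j+1}$ of $\iota_jK_j(x)$. Lemma 7(b) and the choice of $\theta_{j+1}$ show that $\Phi$ is injective, hence an embedding. By Lemma 8(b) each $G_{jl}$ is onto, so (5) also gives (i).

*The plates.* Assume (T1). Let $\mathcal Q_j$ consist of the images $\iota_j(\sigma)$ of the simplices $\sigma$ of $K_j$ that are not contained in a sheet, together with their translates $\iota_j(\sigma)+\theta_{j+1}e/2$, one for each sheet over $\sigma$. There are at most $N_j$ of these. By Lemma 7(c) they are $\theta_j$-plates.

We prove (ii) by induction. There are no sheets in $\tilde K_1$, so $\mathcal Q_1$ covers $X_1$. Consider a simplex of $K_{j+1}$. If it is not contained in a sheet, its image belongs to $\mathcal Q_{j+1}$. Otherwise it lies in a sheet over some $d$-simplex $\sigma$ of $K_j$, and there are two cases.

* If $\sigma$ is not contained in a sheet, the image lies in a member of $\mathcal Q_j$.
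* If $\sigma$ is contained in a sheet, it is simple by Lemmas 7(d) and 8(a). It therefore carries only one sheet, so $e=0$ and the image lies in $\iota_j(\sigma)\subset X_j$. □

### 5.3 Proof of Lemma 6

*Suitability.* The kernel (1) is continuous, and
$$\sum_{i+j=n}\frac1{(i+1)^2(j+1)^2}=\frac1{(n+2)^2}\sum_{i+j=n}\Big(\frac1{i+1}+\frac1{j+1}\Big)^2\le\frac7{(n+1)^2}.$$
So $7k-k^2$ is positive definite, and the space of $k^2$ embeds boundedly in $H$. Multiplication is a contraction from $H\otimes H$ to the space of $k^2$, so $H$ has strong products. This is the criterion in Lemma 12 of Connault (2018). Since $H$ contains the constants and the coordinates of $\Phi$, it is dense in $C(E)$. The continuous map $\mathcal P(E)\to H$ is therefore injective, and by compactness it is a homeomorphism onto its image.

*Setup.* Let $\Psi(z)=\bigoplus_{n\ge0}z^{\otimes n}/(n+1)$. The correspondence $\delta_x\mapsto\Psi(\Phi(x))$ identifies $H$ with a closed subspace of $\bigoplus_n\ell_2^{\otimes n}$. Approximating subspaces may be chosen in the larger space and then projected on $H$. The first two derivatives of $\Psi$ are bounded on $\mathbb B$.

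For small $\epsilon$, define $j$ by $\theta_{j+1}<\epsilon\le\theta_j$, and put $L=\lceil\log_2(1/\epsilon)\rceil$. By Lemma 5(i), $\Phi(E)$ and $X_j$ are within Hausdorff distance $2\epsilon$.

*Linear bases.* Dropping the terms $n>L$ from $\Psi$ causes an error of at most $\epsilon$ on $\mathbb B$. On a simplex of $X_j$, what remains is a vector-valued polynomial of degree at most $L$ in at most $d$ variables. Its values lie in the span of its coefficients. Hence
$$n_{\rm lin}(C\epsilon)\le N_j(L+1)^d.\tag{6}$$

*Mixture bases.* Cut each simplex of $X_j$ by a cubic grid of side $\sqrt\epsilon$ in its affine hull. Each cell is a convex polytope whose number of vertices is bounded in terms of $d$. Write a point $z$ of a cell as a convex combination $\sum_i\alpha_iz_i$ of its vertices. The first-order terms in Taylor's formula cancel, so $\|\Psi(z)-\sum_i\alpha_i\Psi(z_i)\|\le C\epsilon$. Replacing each vertex by a point of $\Phi(E)$ within $2\epsilon$ gives a basis of Dirac measures. Hence
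$$n_{\rm mix}(C\epsilon)\le CN_j\,\epsilon^{-d/2}.\tag{7}$$
For $d\ge1$, count separately the whole cubes inside $d$-simplices and all other cells. This gives
$$n_{\rm mix}(C\epsilon)\le C\operatorname{vol}_d(X_j)\,\epsilon^{-d/2}+CN_j\,\epsilon^{-(d-1)/2}.\tag{8}$$

*Conclusion under (T0).* Choose $\bar\theta_j$ so that $\varphi\ge N_j$ on $(0,\bar\theta_j^{1/2}]$. For any fixed $C'$ and small $\epsilon$ we have $C'\epsilon\le\theta_j^{1/2}$, so $N_j\le\varphi(C'\epsilon)$. Now (6) and (7) give the claim.

*Conclusion under (T1).* Choose $\bar\theta_i$ so that
$$\Lambda_i:=\log_2\frac1{4\theta_i}\ge2^iN_i.$$
Consider a $\theta_i$-plate with $i\le j$. Project the nearby $(d-1)$-dimensional affine subspace on a $d$-dimensional affine subspace containing the plate. Each point of the plate can then be written $z=w+ve$, where $w$ ranges in a fixed affine subspace of dimension $d-1$, $e$ is a fixed unit vector, $|v|\le\theta_i$ and $\|w\|\le1/4$.

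In particular the plate has $d$-volume at most $C\theta_i$. By Lemma 5(ii), $\operatorname{vol}_d(X_j)\le C\sum_iN_i\theta_i\le C$. Also $N_j\le\theta_j^{-1/2}\le\epsilon^{-1/2}$. So (8) gives $n_{\rm mix}(\epsilon)=O(\epsilon^{-d/2})$.

For the linear bound, expand $\Psi(w+ve)$ in powers of $v$. After dropping the terms $n>L$, drop those of degree at least $J_i=\lceil L/\Lambda_i\rceil$ in $v$. The additional error is at most
$$\sum_n\sum_{r\ge J_i}\binom nr4^{-(n-r)}\theta_i^r\le(4\theta_i)^{J_i}\sum_n2^{-n}\le2\epsilon.$$
What remains is a polynomial with at most $(L+1)^{d-1}J_i$ vector coefficients. Since $\epsilon\le\theta_i$, we have $\Lambda_i\le L$, and so $J_i\le2L/\Lambda_i$. Summing over the plates that cover $X_j$,
$$n_{\rm lin}(C\epsilon)\le2L(L+1)^{d-1}\sum_{i\le j}\frac{N_i}{\Lambda_i}\le2(L+1)^d.\qquad\square$$
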